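# Optimal Replica Number of Quantum Neural Networks for Smooth Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many replicas of its input a quantum neural network needs to approximate an arbitrary smooth function of a quantum state. For mixed states of dimension $d$, tomography shows that $O(d^2)$ replicas suffice. We prove that, for targets whose first and second derivatives in trace norm are bounded by $1$ and $L\ge1$, the answer at any fixed small error is $\Theta(d\min\{L,d\})$. The bound $O(d)$ holds whenever the gradient has a fixed modulus of continuity. In the worst case, smooth functions of mixed states therefore cost the same order as smooth functions of pure states. More generally, suppose the inputs are arbitrary mixtures of $N$ known states and the first derivative is bounded by $G$. Then $O(G^2L\,\varepsilon^{-3}\ln N)$ replicas and one ancillary qubit give error $\varepsilon\le\min\{G,L\}$ in any dimension. This is optimal in all four parameters when $G\ge32\varepsilon$ and $L\ge5G^2/\varepsilon$. It follows that, on separable states and on mixtures of stabilizer states, a target is expressible with polynomially many replicas if and only if it can be approximated by functions with polynomially bounded first and second derivatives.

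---

The approximation theory of classical neural networks has two parts. One says that a wide enough network approximates every continuous function. The other says how the necessary width depends on the dimension of the data and the smoothness of the target. For quantum neural networks (QNN) acting on quantum data, Wu, Yao, Zhang and Zhai [1] identified the resources that play the role of width: replicas of the input and one ancillary qubit. They treated targets that are observables on a few replicas, and asked for a universal approximation theorem. Universality for continuous targets is now known, even for a sequential architecture with one working qubit [2]. Here we determine the width for smooth targets.

Tomography expresses every Lipschitz target with $O(d^2)$ replicas, and tomography itself cannot be done with fewer [3,4]. Even estimating the spectrum is almost as expensive [5]. For targets that are Lipschitz in Hilbert–Schmidt norm, $O(d)$ replicas suffice [3]. That class is too small for physics, since the magnetization of a single qubit already has Lipschitz constant $\sqrt d$ in this norm. The norm in which observables and the other targets of Ref. [1] are well behaved is the trace norm. Smooth functionals are well studied in classical statistics [6], but for general targets that are smooth in trace norm we know of no earlier bound below $d^2$.

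We show that the worst-case number of replicas at fixed accuracy is $\Theta(d\min\{L,d\})$, where $L$ bounds the second derivative. For bounded $L$, the network finds the label with far too few replicas to learn the state. The proof shows that the cost is set by the states from which the inputs are mixed, and not by the much larger set of their mixtures.

We use several known ideas: sparse approximation by sampling, due to Maurey [7], Lindeberg's replacement method, and the chain rule as used in de Finetti theorems [8]. The closest earlier work is on shadow tomography. From Refs. [9,10] we take the minimax reduction and a recovery measurement, which Jeronimo, Huang and Liu [9] showed to have small bias on a list of *linear* observables. Our contributions are the passage to arbitrary smooth targets, an information count that lets all rounds of measurement share the same replicas, and the matching lower bounds.

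**Results.** We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Hilbert–Schmidt norms. Entropies use natural logarithms, and $c,C$ denote positive universal constants.

Let $K$ be a convex set of density matrices. Let $\omega$ be nondecreasing, with $\omega(t)\to0$ as $t\to0$. A target $f:K\to[-1,1]$ is called *$(G,\omega)$-smooth* if for each $\sigma\in K$ there is a Hermitian matrix $f'(\sigma)$ with $\|f'(\sigma)\|\le G$ such that

$$
\big|f(\tau)-f(\sigma)-\operatorname{tr}[f'(\sigma)(\tau-\sigma)]\big|\le t\,\omega(t),\qquad t=\|\tau-\sigma\|_1, \tag{1}
$$

for all $\tau\in K$. When $\omega(t)=Lt/2$ we say *$(G,L)$-smooth*. This holds if the gradient is bounded by $G$ and satisfies $\|f'(\sigma)-f'(\tau)\|\le L\|\sigma-\tau\|_1$. Every $(G,\omega)$-smooth target is $G$-Lipschitz in trace norm.

For example, an observable of norm one is $(1,0)$-smooth, the Loschmidt echo $|\operatorname{tr}W\rho|^2$ is $(2,2)$-smooth, and the Rényi moment $\operatorname{tr}\rho_{\mathcal A}^m$ is $(m,m^2)$-smooth. No polynomial structure or symmetry is assumed below.

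*Ancillary Qubit.* A QNN with $k$ replicas applies a unitary to $|{\uparrow}\rangle\langle{\uparrow}|\otimes\rho^{\otimes k}$ and returns the mean of $\sigma_z$ on the ancillary qubit. As in Ref. [1], the depth is unrestricted. The output has the form

$$
F(\rho)=\operatorname{tr}(M\rho^{\otimes k}),\qquad -I\le M\le I. \tag{2}
$$

Every such $M$ can be realized [1]. Indeed, $\sigma_z\otimes M+\sigma_x\otimes\sqrt{I-M^2}$ is traceless and squares to the identity, so it is unitarily equivalent to $\sigma_z\otimes I$.

We say that $k$ replicas *express $f$ within $\varepsilon$* if some $F$ of the form (2) satisfies $|F-f|\le\varepsilon$ on $K$. Repeating the network $O(\varepsilon^{-2})$ times then estimates $f(\rho)$ within $2\varepsilon$. Conversely, any estimator yields such an $M$ after taking a median of repetitions and clipping to $[-1,1]$. At fixed accuracy, our results thus also give the number of copies needed to estimate $f(\rho)$ by arbitrary joint measurements.

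*Samples.* We begin with an easier problem. Let $V\subset K$ consist of $N$ states, and suppose every $\rho\in K$ is within $\delta$ of the convex hull of $V$ in trace norm. For each $\rho$, fix a distribution $\nu_\rho$ on $V$ whose mean $\tilde\rho$ satisfies $\|\tilde\rho-\rho\|_1\le\delta$. Imagine that we are given classical descriptions of independent samples $v_1,\dots,v_r$ from $\nu_\rho$. Their average $\bar v$ satisfies

$$
|\mathbb E f(\bar v)-f(\rho)|\le G\delta+2\omega(2/r). \tag{3}
$$

To see this, put $\sigma_j=(j\rho+v_{j+1}+\dots+v_r)/r$. By Eq. (1), the difference $f(\sigma_{j-1})-f(\sigma_j)$ equals $r^{-1}\operatorname{tr}[f'(\sigma_j)(v_j-\rho)]$ up to an error $(2/r)\omega(2/r)$. Since $\sigma_j$ is independent of $v_j$, the mean of the linear term has modulus at most $G\delta/r$. Summing over $j$ gives Eq. (3).

If the inputs are diagonal in a known basis, measuring one replica produces one sample, and Eq. (3) is Bernstein's approximation theorem. For general inputs no measurement of a single replica reveals which $v\in V$ was drawn.

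*Lesson.* Our general statement is that, for the purpose of computing a smooth target, each sample can be replaced by $O(\ln N)$ replicas.

**Theorem 1.** *Let $K,V,N,\delta$ be as above, and let $f$ be $(G,\omega)$-smooth. For all integers $r,b\ge1$, a QNN with $rb$ replicas and one ancillary qubit expresses $f$ within*

$$
2G\sqrt{\frac{\ln(2N)}{b}}+3G\delta+6\,\omega(2/r). \tag{4}
$$

*In particular, if $f$ is $(G,L)$-smooth with $G,L>0$, and $\delta\le\varepsilon/(9G)$, then error $\varepsilon$ is reached with*

$$
k=\left\lceil\frac{18L}{\varepsilon}\right\rceil\left\lceil\frac{36G^2\ln(2N)}{\varepsilon^2}\right\rceil \tag{5}
$$

*replicas, whatever the dimension of the Hilbert space.*

We first show how to imitate one sample, and then how to imitate $r$ of them.

*One Sample.* The following lemma is a version of the bias estimate of Ref. [9], with the copies of the state replaced by an arbitrary quantum memory. It belongs to the family of recoverability inequalities [11]. We derive it from Lieb's inequality [12], which states that for positive definite $P,Q,R$,

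$$
\operatorname{tr}e^{\ln P-\ln Q+\ln R}\le\int_0^\infty\operatorname{tr}\big[P(Q+t)^{-1}R(Q+t)^{-1}\big]\,dt. \tag{6}
$$

**Lemma 1.** *Let $\theta$ take finitely many values, with probabilities $\mu_\theta>0$, and let $X=x(\theta)$. Let $\alpha_\theta$ and $\rho_\theta$ be states of finite-dimensional systems $A$ and $B$. Let $\kappa=I(X:B|A)$ be the conditional mutual information of*

$$
\sum_\theta\mu_\theta\,|x(\theta)\rangle\langle x(\theta)|\otimes\alpha_\theta\otimes\rho_\theta .
$$

*For Hermitian operators $O_x$ on $B$ with $\|O_x\|\le G$, there is a measurement $\{E_\eta\}$ on $A$, indexed by the values of $\theta$, such that*

$$
\sum_{\theta,\eta}\mu_\theta\operatorname{tr}(\alpha_\theta E_\eta)\,\operatorname{tr}\big[O_{x(\theta)}(\rho_\theta-\rho_\eta)\big]\le G\sqrt{2\kappa}. \tag{7}
$$

*Proof.* We may assume that all states have full rank. The general case follows by continuity of $\kappa$ and compactness of the set of measurements. Put $\alpha=\sum_\theta\mu_\theta\alpha_\theta$ and

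$$
\Gamma(Z)=\int_0^\infty(\alpha+t)^{-1}Z(\alpha+t)^{-1}dt .
$$

This map is positive and self-adjoint for the trace inner product, and $\Gamma(\alpha)=I$. Hence $E_\eta=\mu_\eta\Gamma(\alpha_\eta)$ is a measurement, and $\pi(\theta,\eta)=\mu_\theta\operatorname{tr}(\alpha_\theta E_\eta)$ is a symmetric probability distribution.

Define

$$
\Omega_x=\sum_{\theta:\,x(\theta)=x}\mu_\theta\,\alpha_\theta\otimes\rho_\theta,\qquad A_x=\operatorname{tr}_B\Omega_x,\qquad\Omega=\sum_x\Omega_x .
$$

Omitting identity factors, we have $\kappa=\sum_x\operatorname{tr}\Omega_x(\ln\Omega_x-\ln A_x-\ln\Omega+\ln\alpha)$. For $\lambda>0$, let

$$
H_x=\ln(A_x\otimes e^{\lambda O_x})-\ln\alpha+\ln\Omega .
$$

Apply the Gibbs variational principle to the state $\bigoplus_x\Omega_x$ and the operator $\bigoplus_xH_x$, and then use Eq. (6):

$$
\begin{aligned}
\lambda\sum_\theta\mu_\theta\operatorname{tr}(O_{x(\theta)}\rho_\theta)-\kappa
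&\le\ln\sum_x\operatorname{tr}e^{H_x}\\
&\le\ln\sum_x\operatorname{tr}\big[\Omega\,(\Gamma(A_x)\otimes e^{\lambda O_x})\big]\\
&=\ln\sum_{\theta,\eta}\pi(\theta,\eta)\operatorname{tr}\big(\rho_\eta e^{\lambda O_{x(\theta)}}\big).
\end{aligned}
$$

The last step uses $\Gamma(A_x)=\sum_{x(\theta)=x}E_\theta$ and the symmetry of $\pi$.

The final sum is the moment generating function of a random variable in $[-G,G]$. By Hoeffding's lemma, its logarithm is at most $\lambda\sum\pi(\theta,\eta)\operatorname{tr}(O_{x(\theta)}\rho_\eta)+\lambda^2G^2/2$. So the left side of Eq. (7) is at most $\kappa/\lambda+\lambda G^2/2$. Taking the infimum over $\lambda$ proves the lemma. ∎

*Memory.* In Lemma 1 the observable may not depend on the outcome $\eta$. However, the gradient of $f$ between the input and an estimate does depend on that estimate. We therefore build the estimate one sample at a time. Starting afresh for each sample would cost order $r^2\ln N$ replicas. Instead we keep all the replicas already measured, and use the fact that a measurement with $N$ outcomes destroys at most $\ln N$ of the information they hold.

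*Proof of Theorem 1.* Denote the quantity (4) by $\varepsilon_*$.

**(i) Reduction to a prior.** It suffices to find, for every finitely supported distribution of pairs $(\rho,s)\in K\times\{\pm1\}$, an operator $-I\le M\le I$ such that

$$
\mathbb E\,s\big[f(\rho)-\operatorname{tr}(M\rho^{\otimes rb})\big]\le\varepsilon_*. \tag{8}
$$

Indeed, the left side is affine in $M$ and in the distribution. For each finite subset of $K$, the minimax theorem then gives one $M$ with error at most $\varepsilon_*$ on that subset. Compactness of $\{-I\le M\le I\}$ gives one $M$ for all of $K$.

Fix such a distribution. Given $(\rho,s)$, draw $v_1,\dots,v_r$ independently from $\nu_\rho$, and set

$$
\theta=(\rho,s,v_1,\dots,v_r),\qquad X=(s,v_1,\dots,v_r).
$$

Then $H(X)\le\ln2+r\ln N$. The procedure below is designed from the distribution of $\theta$, but it receives only replicas of $\rho$.

**(ii) The procedure.** There are $r$ rounds, and round $j$ produces an element $w_j\in V$. Let $Z_j$ denote the memory after round $j$. It consists of the classical record $(w_1,\dots,w_j)$ and of all $jb$ replicas received so far, in their post-measurement state.

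In round $j$ we receive new replicas $B_1,\dots,B_b$. Choose $t\in\{1,\dots,b\}$ to minimize

$$
I(X:B_t\,|\,Z_{j-1}B_1\cdots B_{t-1}),
$$

computed in the state averaged over $\theta$. Call the minimum $\kappa_j$. Let $A$ consist of the old replicas and $B_1,\dots,B_{t-1}$.

Now condition on a record $y=(w_1,\dots,w_{j-1})$ of positive probability. Given $\theta$ and $y$, the system $AB_t$ is in a product state $\alpha_\theta^y\otimes\rho$. Let $\kappa_j(y)$ be the value of $I(X:B_t|A)$ under this conditioning. Since the record is classical, $\mathbb E_y\kappa_j(y)=\kappa_j$.

Fix any $v_*\in V$, and define

$$
\begin{aligned}
z_j^\circ&=\frac{w_1+\dots+w_{j-1}+v_*+v_{j+1}+\dots+v_r}{r},\\
O_j&=s\,f'(z_j^\circ).
\end{aligned} \tag{9}
$$

For fixed $y$, the operator $O_j$ is a function of $X$. Apply Lemma 1 to these operators and to the posterior distribution of $\theta$. From the resulting measurement $\{E_\eta^y\}$, form

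$$
F_w^y=\sum_\eta\nu_{\rho_\eta}(w)\,E_\eta^y,\qquad w\in V .
$$

Measure $A$ with Kraus operators $\sqrt{F_w^y}$, and call the outcome $w_j$. For records of probability zero, use any measurement with outcomes in $V$. Note that $\eta$ itself is never measured, so there are only $N$ outcomes.

The outcome $w_j$ has the same law as if we had measured $\eta$ and then sampled from $\nu_{\rho_\eta}$. Lemma 1 and concavity of the square root therefore give

$$
\mathbb E\operatorname{tr}[O_j(\rho-w_j)]\le G\sqrt{2\kappa_j}+G\delta. \tag{10}
$$

At the end we output $f(\bar w)$, where $\bar w=(w_1+\dots+w_r)/r$. The whole procedure is a measurement on $rb$ replicas with values in $[-1,1]$. Its mean is thus $\operatorname{tr}(M\rho^{\otimes rb})$ for some $-I\le M\le I$.

**(iii) Counting information.** By the chain rule and the choice of $t$,

$$
I(X:Z_{j-1}B_1\cdots B_b)\ge I(X:Z_{j-1})+b\kappa_j .
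$$

The measurement in round $j$ consists of the isometry $\sum_w|w\rangle\otimes\sqrt{F_w^y}$, controlled by $y$, followed by dephasing of the register $w$. The isometry preserves the mutual information with $X$.

The dephasing is a uniform mixture of $N$ unitary conjugations. It therefore raises the entropy of any state by an amount between $0$ and $\ln N$. Since $I(X:Z)=S(Z)-\mathbb E_xS(Z|X=x)$, it lowers the mutual information by at most $\ln N$. Hence

$$
I(X:Z_j)\ge I(X:Z_{j-1})+b\kappa_j-\ln N .
$$

Sum over $j$, using $I(X:Z_0)=0$ and $I(X:Z_r)\le H(X)$. This gives

$$
\frac1r\sum_{j=1}^r\kappa_j\le\frac{\ln2+2r\ln N}{rb}\le\frac{2\ln(2N)}{b}. \tag{11}
$$

**(iv) Replacing the samples.** Let $z_j=(w_1+\dots+w_j+v_{j+1}+\dots+v_r)/r$, so that $z_0=\bar v$ and $z_r=\bar w$. Both $z_{j-1}$ and $z_j$ lie within $2/r$ of $z_j^\circ$. Applying Eq. (1) twice at $z_j^\circ$ gives

$$
s\,[f(z_{j-1})-f(z_j)]\le\frac1r\operatorname{tr}[O_j(v_j-w_j)]+\frac4r\,\omega(2/r). \tag{12}
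$$

Given $(\rho,s)$, the sample $v_j$ is independent of the other samples and of all measurement outcomes. It is therefore independent of $O_j$, and

$$
\mathbb E\operatorname{tr}[O_j(v_j-\rho)]=\mathbb E\operatorname{tr}[O_j(\tilde\rho-\rho)]\le G\delta .
$$

Insert this bound and Eq. (10) into Eq. (12), and sum over $j$. By Eq. (11) and concavity,

$$
\mathbb E\,s\,[f(\bar v)-f(\bar w)]\le2G\sqrt{\frac{\ln(2N)}{b}}+2G\delta+4\omega(2/r).
$$

Adding Eq. (3) proves Eq. (8), and hence Eq. (4). For Eq. (5), take $r$ and $b$ to be its two factors. Each term of Eq. (4) is then at most $\varepsilon/3$. ∎

*Hard Targets.* All our lower bounds come from one construction. We place smooth bumps with arbitrary signs on more states than a few replicas can tell apart.

**Lemma 2.** *Let $u$ be a convex, even, differentiable function on Hermitian matrices with $u(0)=0$, and suppose that*

$$
\|u'(\Delta)\|\le g,\qquad\|u'(\Delta)-u'(\Delta')\|\le\ell\|\Delta-\Delta'\|_1,\qquad g^2\le\ell .
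$$

*Let $\rho_1,\dots,\rho_J\in K$ satisfy $u((\rho_i-\rho_j)/2)\ge1/8$ for $i\ne j$. Suppose that the states $\rho_i^{\otimes k}$ have extensions $\tau_i$ supported in a common space of dimension $D$, with $\operatorname{tr}\tau_i^2\le p$. Let $0<\varepsilon\le1/2$. If $k$ replicas express every $(32\varepsilon g,\,576\varepsilon\ell)$-smooth target on $K$ within $\varepsilon$, then*

$$
Dp\ge\varepsilon^2J. \tag{13}
$$

*Proof.* The hypotheses imply $u\ge0$. Let $h(t)=\max\{1-8t,0\}^2$, and for signs $s_i$ put

$$
f(\rho)=2\varepsilon\sum_is_i\,h\big(u(\rho-\rho_i)\big).
$$

The sets $\{\rho:u(\rho-\rho_i)<1/8\}$ are disjoint, because $u$ is convex and even. Hence $|f|\le1$ and $f(\rho_i)=2\varepsilon s_i$.

The gradient $h'(u)u'$ of one bump has norm at most $16g$, and its Lipschitz constant is at most $128g^2+16\ell\le144\ell$. At most one bump is active at a given point, so at most two enter when gradients at two points are compared. Thus $f$ is $(32\varepsilon g,576\varepsilon\ell)$-smooth.

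If $M$ expresses $f$ within $\varepsilon$, then $s_i\operatorname{tr}(M\rho_i^{\otimes k})\ge\varepsilon$ for every $i$. Therefore

$$
\varepsilon J\le\Big\|\sum_is_i\rho_i^{\otimes k}\Big\|_1\le\Big\|\sum_is_i\tau_i\Big\|_1\le\sqrt D\,\Big\|\sum_is_i\tau_i\Big\|_2 .
$$

Squaring and averaging over uniform signs gives $\varepsilon^2J^2\le DJp$. ∎

We will build $u$ from the convex function $\phi_a(x)=\sqrt{x^2+a^2}-a$. It satisfies $\phi_a(0)=0$, $\phi_a(x)\ge|x|-a$, $|\phi_a'|\le1$ and $\phi_a''\le1/a$.

*All States.* Now let $K$ be the set of all states on $\mathbb C^d$. Let $R_d(L,\varepsilon)$ be the least number of replicas that suffices to express every $(1,L)$-smooth target within $\varepsilon$.

**Theorem 2.** *For $0<\varepsilon\le10^{-4}$, $L\ge1$ and $d\ge C\ln(1/\varepsilon)$,*

$$
c\,d\min\Big\{\frac L\varepsilon,\,d\Big\}\le R_d(L,\varepsilon)\le\frac{Cd}{\varepsilon^2}\min\Big\{\frac L\varepsilon\ln\frac1\varepsilon,\,d\Big\}. \tag{14}
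$$

*Thus $R_d(L,\varepsilon)=\Theta(d\min\{L,d\})$ at fixed $\varepsilon$. Moreover, for any fixed $G$, $\omega$ and $\varepsilon$, every $(G,\omega)$-smooth target is expressed within $\varepsilon$ by $O(d)$ replicas.*

*Proof.* The pure states have a $\delta$-net $V$ in trace norm with $N\le(1+4/\delta)^{2d}$ elements. Every mixed state lies within $\delta$ of its convex hull. Theorem 1 now gives the last assertion and the first upper bound.

For the second upper bound, the measurement of Ref. [3] returns a state $\hat\rho$ with $\mathbb E\|\hat\rho-\rho\|_2^2\le4d/k$. The output $f(\hat\rho)$ then has error at most $2d/\sqrt k$.

For the lower bound, let $m=\lfloor\min\{L/(4608\varepsilon),\,d/4\}\rfloor\ge1$. For projectors $P,Q$ of rank $m$, the function $U\mapsto\operatorname{tr}(UPU^\dagger Q)$ is $2\sqrt m$-Lipschitz in Hilbert–Schmidt norm. Its Haar mean is $m^2/d\le m/4$.

A $\Lambda$-Lipschitz function on $U(d)$ exceeds its mean by $t$ with probability at most $e^{-cdt^2/\Lambda^2}$ [13]. So our function exceeds $m/2$ with probability at most $e^{-c_1dm}$, for a universal $c_1>0$. Consequently, a maximal family of rank-$m$ projectors with $\operatorname{tr}P_iP_j\le m/2$ for $i\ne j$ has $J\ge e^{c_1dm}$ members. Put $\rho_i=P_i/m$.

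Take $u(\Delta)=\operatorname{tr}\phi_a(\Delta)$ with $a=1/(8m)$. This function is convex and even, and its gradient is $\phi_a'(\Delta)$. A Lipschitz real function applied to Hermitian matrices keeps its Lipschitz constant in Hilbert–Schmidt norm. We may thus take $g=1$ and $\ell=8m$.

The matrix $P_i-P_j$ has norm at most one and rank at most $2m$. Hence $\|P_i-P_j\|_1\ge\|P_i-P_j\|_2^2\ge m$, and

$$
u\big((\rho_i-\rho_j)/2\big)\ge\tfrac12-2ma=\tfrac14 .
$$

Each $\rho_i$ has a purification in $\mathbb C^d\otimes\mathbb C^m$, whose $k$th tensor power lies in the symmetric subspace. Since $32\varepsilon g\le1$ and $576\varepsilon\ell\le L$, Lemma 2 applies to $k=R_d(L,\varepsilon)$ with $p=1$. It gives

$$
\binom{dm+k-1}{k}\ge\varepsilon^2e^{c_1dm}.
$$

If $k\le c_2dm$, the left side is at most $[e(1+c_2)/c_2]^{c_2dm}$. For a small universal $c_2$, this is at most $e^{c_1dm/2}$, which contradicts $d\ge C\ln(1/\varepsilon)$. Thus $k>c_2dm$. ∎

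With $m=1$ the hard inputs are pure, so order $d$ is already necessary in the setting of Ref. [1]. Allowing mixed inputs changes only the constant.

For comparison, at fixed accuracy the proof of Theorem 1 involves $e^{O(dL)}$ different gradients. Estimating all their expectation values by the best known shadow tomography bounds would cost order $d^2L^2$ copies [9,10] or $dL\sqrt{\ln d}$ copies [14]. The shared memory is what gives the exact order.

*Mixtures.* For general sets $V$, even the dependence on $\varepsilon$ in Eq. (5) cannot be improved in the following range.

**Theorem 3.** *Let $0<\varepsilon\le1/2$, $G\ge32\varepsilon$ and $L\ge5G^2/\varepsilon$. For all sufficiently large $N$, there are a set $V$ of at most $N$ states and a $(G,L)$-smooth target on its convex hull that needs at least $c\,G^2L\,\varepsilon^{-3}\ln N$ replicas for error $\varepsilon$.*

*Proof.* Set

$$
q=\Big\lfloor\Big(\frac{G}{32\varepsilon}\Big)^2\Big\rfloor,\qquad m=\Big\lfloor\frac{L}{4608\,\varepsilon q}\Big\rfloor,\qquad Q=\Big\lfloor\frac N{mq}\Big\rfloor .
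$$

The hypotheses give $q,m\ge1$. For large $N$ we have $Q\ge\max\{\sqrt N,\varepsilon^{-16}\}$. Take mutually anticommuting Hermitian unitaries $\gamma_{ji}$, with $j\le q$ and $i\le Q$, on a space of dimension $d_0$. Let

$$
V=\big\{|\beta\rangle\langle\beta|\otimes(I+\gamma_{ji})/d_0:\ \beta\le m,\ j\le q,\ i\le Q\big\}.
$$

For a word $x\in\{1,\dots,Q\}^{m\times q}$, let $\rho_x$ be the average of the $mq$ elements of $V$ with $i=x_{\beta j}$.

At most $2^{mq}Q^{mq/2}$ words agree with a given word in half of the positions or more. A greedy choice therefore yields $J\ge(Q/4)^{mq/2}\ge Q^{mq/4}$ words, any two of which differ in at least half of the positions.

Let $\xi_\beta(\Delta)\in\mathbb R^{qQ}$ have entries $\operatorname{tr}[(|\beta\rangle\langle\beta|\otimes\gamma_{ji})\Delta]$, and write $|\cdot|$ for the Euclidean norm. Define

$$
u(\Delta)=\sqrt q\,\sum_\beta\phi_a\big(|\xi_\beta(\Delta)|\big),\qquad a=\frac1{8m\sqrt q}.
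$$

This function is convex and even. Anticommutation gives $\|\sum y_{ji}\gamma_{ji}\|=|y|$ for real $y$, and hence $|\xi_\beta(\Delta)|\le\|\Delta\|_1$.

The gradient of $u$ is block diagonal in $\beta$. Its blocks are $\sqrt q\sum y_{ji}\gamma_{ji}$, with $y=\xi_\beta/\sqrt{|\xi_\beta|^2+a^2}$. Here $|y|\le1$, and $y$ is a $(1/a)$-Lipschitz function of $\xi_\beta$. We may thus take $g=\sqrt q$ and $\ell=8mq$. These values satisfy $32\varepsilon g\le G$ and $576\varepsilon\ell\le L$.

Suppose two chosen words $x,x'$ differ in $n_\beta\le q$ positions of row $\beta$, and let $\Delta=(\rho_x-\rho_{x'})/2$. Then

$$
\sqrt q\,|\xi_\beta(\Delta)|=\frac{\sqrt{2qn_\beta}}{2mq}\ge\frac{n_\beta}{\sqrt2\,mq}.
$$

Since $\sum_\beta n_\beta\ge mq/2$, we obtain $u(\Delta)\ge\frac1{2\sqrt2}-\frac18>\frac18$.

Finally, $\operatorname{tr}\rho_x^2=(1+1/q)/(md_0)$. Apply Lemma 2 with $\tau_x=\rho_x^{\otimes k}$ and $D=(md_0)^k$. If $k$ replicas suffice for every $(G,L)$-smooth target, then

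$$
e^{k/q}\ge(1+1/q)^k\ge\varepsilon^2Q^{mq/4}\ge Q^{mq/8}.
$$

Hence $k\ge\frac18mq^2\ln Q\ge c\,G^2L\,\varepsilon^{-3}\ln N$. ∎

For structured data, Theorem 1 gives an exponential saving over tomography.

**Corollary 1.** *Fix $G,L\ge1$ and $0<\varepsilon\le10^{-4}$. On fully separable states of $n$ qubits, every $(G,L)$-smooth target is expressed within $\varepsilon$ by $O(n\ln n)$ replicas. Some such target needs $\Omega(n)$ replicas.*

*Proof.* Taking a $(\delta/n)$-net on each qubit gives a $\delta$-net of the pure product states with $N\le(1+4n/\delta)^{4n}$. Equation (5) then gives the upper bound.

The squared overlap of a random product state with a fixed one is a product of $n$ independent uniform variables on $[0,1]$. It exceeds $1/2$ with probability at most $(\ln2)^n/n!$. So there are $J\ge n!/(\ln2)^n\ge(n/2)^n$ product states whose pairwise squared overlaps are at most $1/2$.

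Use the function $u$ from the proof of Theorem 2, with $m=1$. The $k$th tensor powers of product states lie in a space of dimension $(k+1)^n$. Lemma 2 then gives $k+1\ge\varepsilon^{2/n}n/2$. ∎

Lipschitz continuity alone would not suffice here. The target $\frac12\|\rho-I/2^n\|_1$ distinguishes the uniform distribution on bit strings from the uniform distribution on a random half of them. That task needs $\Omega(2^{n/2})$ samples by the birthday bound.

Smoothness is in fact the exact criterion for polynomial width. Call a sequence of families $\mathcal S_n$ of $n$-qubit states *simple* if $\mathcal S_n$ has a $\delta$-net in trace norm with $\ln N\le\operatorname{poly}(n,1/\delta)$. Examples are product states, stabilizer states, and the outputs of circuits of a fixed polynomial size.

**Corollary 2.** *Let $K_n$ be the convex hull of a simple family, and let $f_n:K_n\to[-1,1]$ be arbitrary. The following are equivalent.*

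*(a) For every $\varepsilon\in(0,1)$, the target $f_n$ is expressed within $\varepsilon$ by $\operatorname{poly}(n,1/\varepsilon)$ replicas.*

*(b) For every $\varepsilon\in(0,1)$, the target $f_n$ is uniformly within $\varepsilon$ of a $(G,L)$-smooth target with $G,L\le\operatorname{poly}(n,1/\varepsilon)$.*

*Proof.* Given (b), apply Eq. (5) with error $\varepsilon/2$ to a smooth target within $\varepsilon/2$ of $f_n$. This proves (a).

Conversely, the gradient of $\operatorname{tr}(M\rho^{\otimes k})$ is a sum of $k$ operators of norm at most one. Its second derivative in a direction $\Delta$ has modulus at most $k(k-1)\|\Delta\|_1^2$. So the output of a network with $k$ replicas is itself $(k,k^2)$-smooth, which proves (b). ∎

By Theorem 2, this equivalence fails on the set of all $n$-qubit states, where some $(1,1)$-smooth targets need $\Omega(2^n)$ replicas.

**Conclusion and Outlook.** We have proved a universal approximation theorem for smooth functions of quantum states, with optimal width at fixed accuracy. One ancillary qubit and $\Theta(d\min\{L,d\})$ replicas are sufficient, and that many replicas are necessary in the worst case. The cost of tomography is reached only when the second derivative is as large as the dimension.

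The proof gives a simple rule for choosing the width. The curvature of the target fixes how many component states are needed to imitate an input. Each component then costs a number of replicas proportional to the length of its classical description.

Three questions remain open. First, on the set of all states and for large $d$, our bounds leave the dependence on accuracy between $\varepsilon^{-1}$ and $\varepsilon^{-3}\ln(1/\varepsilon)$. Secondly, a factor $\ln n$ separates the two bounds for separable states. Thirdly, as in Ref. [1], we prove that a suitable unitary exists but do not bound its depth or the cost of training it. It would be valuable to know for which smooth targets the optimal width can be reached by efficient circuits.

**References**

[1] Y. Wu, J. Yao, P. Zhang and H. Zhai, *Expressivity of quantum neural networks*, arXiv:2101.04273.

[2] H. Cha, D. K. Park and J. Lee, *Re-uploading quantum data: a universal function approximator for quantum inputs*, arXiv:2509.18530.

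[3] R. O'Donnell and J. Wright, *Efficient quantum tomography*, arXiv:1508.01907.

[4] J. Haah, A. W. Harrow, Z. Ji, X. Wu and N. Yu, *Sample-optimal tomography of quantum states*, arXiv:1508.01797.

[5] M. Fanizza, R. O'Donnell and C. Wadhwa, *Spectrum estimation is almost as hard as tomography*, arXiv:2607.29680.

[6] V. Koltchinskii, *Asymptotically efficient estimation of smooth functionals of covariance operators*, arXiv:1710.09072.

[7] G. Pisier, *Remarques sur un résultat non publié de B. Maurey*, Séminaire d'Analyse Fonctionnelle, École Polytechnique (1980–81).

[8] F. G. S. L. Brandão and A. W. Harrow, *Quantum de Finetti theorems under local measurements with applications*, arXiv:1210.6367.

[9] F. G. Jeronimo, Q. Huang and L. Liu, *Dimension-free polylogarithmic quantum shadow tomography*, arXiv:2608.06345.

[10] S. Grewal, A. Pelecanos, J. Spilecki, E. Tang and J. Wright, *Pretty good shadow tomography*, arXiv:2610.06781.

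[11] D. Sutter, M. Berta and M. Tomamichel, *Multivariate trace inequalities*, Commun. Math. Phys. **352**, 37 (2017).

[12] E. H. Lieb, *Convex trace functions and the Wigner–Yanase–Dyson conjecture*, Adv. Math. **11**, 267 (1973).

[13] E. S. Meckes, *The Random Matrix Theory of the Classical Compact Groups* (Cambridge University Press, 2019), Chapter 5.

[14] S. Chen, R. O'Donnell, A. Pelecanos and J. Wright, *Online shadow tomography matching the classical bounds*, arXiv:2607.29686.
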